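# Fourier dimension and the price of nonconvex initial conditions in Euler approximations of delay-differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Euler approximations of differential inclusions with multivalued initial conditions, where the delay is distributed according to a probability measure $\mu$ with compact support in $(0,\infty)$ and the horizon is at least the largest delay. We determine, up to a squared logarithm, how far the set of discrete trajectories can move in the Sobolev norm when the initial sets are convexified. The answer is the $L^1$-norm of the Fourier symbol of the discretized delay, so the exact worst-case exponent is the Fourier $\ell^1$-dimension of $\mu$. The upper bound holds for all compact-valued Lipschitzian inclusions with uniformly bounded compact initial sets. The lower bound holds on every sufficiently fine mesh for one scalar linear equation with the constant initial set $\{0,1\}$. For problems with a free right endpoint we deduce worst-case estimates of optimal values, sharp up to logarithms, and find the sharp error in the minimum condition on the initial interval for smooth data.

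**Keywords:** delay-differential inclusions, multivalued initial conditions, discrete approximations, hidden convexity, lower bounds, Fourier dimension, discrepancy.

## 1. Introduction

Consider the following *Bolza problem* $(P)$ with a distributed delay:

$$\text{minimize } J[x]:=\varphi(x(b))+\int_a^b f\big(x(t),(\mu*x)(t),\dot x(t),t\big)\,dt \tag{1}$$

over arcs $x\colon[a-\Delta,b]\to\mathbb R^n$, absolutely continuous on $[a,b]$ and bounded and Borel measurable on $[a-\Delta,a)$, subject to

$$\dot x(t)\in F\big(x(t),(\mu*x)(t),t\big)\quad\text{a.e. }t\in[a,b],\qquad x(a)=\xi, \tag{2}$$

$$x(t)\in C(t)\quad\text{a.e. }t\in[a-\Delta,a). \tag{3}$$

Here $(\mu*x)(t):=\int x(t-s)\,d\mu(s)$. Throughout the paper $\mu$ is a compactly supported Borel probability measure, and

$$\delta:=\min\operatorname{supp}\mu>0,\qquad \Delta:=\max\operatorname{supp}\mu,\qquad T:=b-a\ge\Delta. \tag{4}$$

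For a point delay, Mordukhovich and Wang (2003) treated such problems, with endpoint constraints, by discrete approximations. Their necessary conditions include a minimum condition over $C(t)$ on the initial interval. They allow nonconvex velocity sets, but their hypothesis (H6) requires the sets $C(t)$ to be *convex*. The reason is that a point delay passes rapid oscillations of the initial function to the right-hand side unchanged. A distributed delay averages such oscillations, which suggests that convexity may then be dispensed with. Our aim is to find how far this is true for the discrete approximations.

We compare the Euler trajectories of step $\Delta/N$ that start from $C(\cdot)$ with those that start from $\operatorname{co}C(\cdot)$. Let $D_N$ be the Hausdorff distance between these two sets in $W^{1,1}$ or $W^{1,2}$. Let $\gamma_N$ be the $L^1$-norm of the trigonometric polynomial whose coefficients are the $\mu$-masses of the mesh cells. Our main result is

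$$c_\mu\,\frac{\gamma_N}{\log^2(2/\gamma_N)}\ \le\ D_N\ \le\ K\gamma_N. \tag{5}$$

The upper bound holds for every compact-valued Lipschitzian $F$ and all uniformly bounded compact sets $C(t)$. The *lower bound*, which is the principal contribution, holds for all $N\ge2\Delta/\delta$ for the single autonomous system

$$\dot x(t)=(\mu*x)(t),\qquad x(a)=0,\qquad C(t)\equiv\{0,1\}\subset\mathbb R. \tag{6}$$

Consequently the best exponent valid for all these inclusions is the *Fourier $\ell^1$-dimension* of $\mu$. This quantity was introduced in Diophantine approximation by Yu (2021); see also Chow, Varjú and Yu (2024).

Necessary conditions with set-valued initial data were obtained by Clarke and Wolenski (1996), who allow distributed delays, and by Boccia and Vinter (2017), who allow nonconvex initial sets and finitely many point delays. Those results do not concern discretization errors. The usual quantitative tool for removing convexification is sum-up rounding; see Sager, Bock and Diehl (2012) and, for compact solution operators, Kirches, Manns and Ulbrich (2021). For the Cantor measure we show that sum-up rounding need not converge in $W^{1,1}$, and that independent random rounding has a worse exponent than (5).

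The closest results come from discrepancy theory. Matoušek, Nikolov and Talwar (2020) and Larsen (2017) estimate the *hereditary* discrepancy of a matrix, in the $\ell^\infty$- and $\ell^2$-norms, through factorization norms and singular values. For scalar two-point sets their work yields our upper bound up to logarithms, and our proof of that bound adapts methods from this area. Their lower bounds do not yield ours, for two reasons. Passing to submatrices amounts to choosing new sets $C(t)$ for every mesh, whereas (6) is fixed. Also, Lipschitzian integral costs detect only the weaker $\ell^1$-norm, in which the spectral lower bounds fail for general matrices (consider one row of ones and all other rows zero). We overcome the first difficulty by the positivity of $\mu$, and the second by a determinant inequality for convolutions.

Section 2 constructs the discrete approximations and proves the upper bound. Section 3 develops the tools from Fourier analysis and convex geometry. Section 4 proves the lower bound and gives examples. Section 5 treats optimal values and the minimum condition. It ends with a separate example showing that, for a point delay, the strong convergence theorem of Mordukhovich and Wang (2003) can fail even when $C$ and $f$ are convex and $F$ does not depend on the delayed state.

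We write $\mathbb B$ for the closed unit ball and $\mathbf e(\theta):=\exp(2\pi i\theta)$. Logarithms are natural.

## 2. Discrete approximations with nonconvex initial sets

The goal of this section is to approximate every discrete trajectory starting from $\operatorname{co}C(\cdot)$ by one starting from $C(\cdot)$. We use the following assumptions, which involve no regularity in $t$.

**(H1)** The sets $F(x,y,t)$ are nonempty and compact, and for all values of the arguments
$$F(x,y,t)\subset F(x',y',t)+L(|x-x'|+|y-y'|)\mathbb B.$$

**(H2)** The sets $C(t)$ are nonempty, compact and contained in $R\mathbb B$.

The letter $K$ denotes constants depending only on $n,L,R,T$.

For $N\in\mathbb N$ put $h:=\Delta/N$, $t_j:=a+jh$, $k:=\lfloor T/h\rfloor\ge N$ and $I:=\{-N,\dots,-1\}$. The weights
$$m_l:=\mu\big(((l-1)h,lh]\big),\qquad l\in\mathbb Z,$$
vanish unless $1\le l\le N$. Write $(m*x)_j:=\sum_lm_lx_{j-l}$ and $\dot x_j:=(x_{j+1}-x_j)/h$. Let $S_N(C)$ be the set of solutions $x=(x_{-N},\dots,x_k)$ to the *delay-difference inclusion*

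$$\begin{cases}\dot x_j\in F\big(x_j,(m*x)_j,t_j\big),& j=0,\dots,k-1,\\ x_0=\xi,\quad x_j\in C(t_j),& j\in I.\end{cases} \tag{7}$$

For a point delay this is the scheme of Mordukhovich and Wang (2003), apart from the last step. The sets $S_N(C)\subset S_N(\operatorname{co}C)$ are compact. We call $(x_j)_{j\in I}$ the *initial part* of $x$. For $p=1,2$ define

$$\|x\|_{1,p}:=\max_{0\le j\le k}|x_j|+\Big(h\sum_{j=0}^{k-1}|\dot x_j|^p\Big)^{1/p},\qquad D_{N,p}:=\max_{x\in S_N(\operatorname{co}C)}\ \min_{z\in S_N(C)}\|z-x\|_{1,p}.$$

Clearly $D_{N,1}\le\max\{1,\sqrt T\}\,D_{N,2}$. Next introduce the *symbol* of the discretized delay and two of its means:

$$M_N(\theta):=\sum_lm_l\,\mathbf e(-l\theta),\qquad \gamma_N:=\int_0^1|M_N|\,d\theta,\qquad \beta_N:=\int_0^1|M_N|^2d\theta=\sum_lm_l^2.$$

One has $|M_N|\le1$ and

$$1/N\le\beta_N\le\max_lm_l\le\gamma_N\le\beta_N^{1/2}\le1. \tag{8}$$

A sequence $\zeta$ indexed by a subset of $\mathbb Z$ is always extended by zero. For $\zeta$ indexed by $I$ put
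$$\mathcal E(\zeta):=\Big(h\sum_{i=0}^{N-1}|(m*\zeta)_i|^2\Big)^{1/2}.$$

**LEMMA 2.1** *Let the sequences $x,z$ have initial parts $u,c$. Suppose that $x_0=z_0$ and*

$$|\dot z_j-\dot x_j|\le L\big(|z_j-x_j|+|(m*z)_j-(m*x)_j|\big),\qquad j=0,\dots,k-1. \tag{9}$$

*Then*
$$\|z-x\|_{1,2}+\Big(h\sum_{j=0}^{k-1}|(m*z)_j-(m*x)_j|^2\Big)^{1/2}\le K\mathcal E(c-u).$$

*Proof.* Put $\varepsilon_j:=|(m*(c-u))_j|$, which vanishes for $j\ge N$, and $r_j:=\max_{0\le i\le j}|z_i-x_i|$. Then
$$|(m*z)_j-(m*x)_j|\le r_j+\varepsilon_j,\qquad |\dot z_j-\dot x_j|\le L(2r_j+\varepsilon_j).$$
Hence $r_{j+1}\le(1+2Lh)r_j+Lh\varepsilon_j$, and so $r_k\le Le^{2LT}\sqrt T\,\mathcal E(c-u)$. Substituting this into the two displayed inequalities proves the lemma. ■

The next lemma is the rounding step. Its proof combines the iterated rounding of Beck and Fiala (1981), motion orthogonal to the leading eigenvectors as in Larsen (2017), and mean-zero steps as in Bansal, Dadush, Garg and Lovett (2019).

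**LEMMA 2.2** *Assume (H2), and let $u_j\in\operatorname{co}C(t_j)$ for $j\in I$. There is a random sequence $c=(c_j)_{j\in I}$, taking finitely many values, such that*
$$c_j\in C(t_j),\qquad \mathbb Ec_j=u_j,\qquad \mathbb E\,\mathcal E(c-u)^2\le64\,nR^2\Delta\,\gamma_N^2.$$

*Proof.* By averaging, choose $\theta$ so that the mean of $|M_N|$ over the $2N$ points $\theta+s/(2N)$ is at most $\gamma_N$. Enumerate these points as $\theta_1,\dots,\theta_{2N}$ so that the numbers $\sigma_s:=|M_N(\theta_s)|$ are nonincreasing. Then $s\sigma_s\le2N\gamma_N$, and therefore

$$\sum_ss\sigma_s^2\le(2N\gamma_N)^2. \tag{10}$$

For $\zeta$ indexed by $I$ put $\widehat\zeta(\theta):=\sum_j\zeta_j\mathbf e(-j\theta)$. The sequence $m*\zeta$ is supported on fewer than $2N$ consecutive integers, so the discrete Parseval identity gives

$$\mathcal E(\zeta)^2\le\frac h{2N}\sum_s\sigma_s^2\,|\widehat\zeta(\theta_s)|^2. \tag{11}$$

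Write each $u_j$ as a convex combination of $n+1$ points of $C(t_j)$, with weight vector $\alpha_j$. We keep the points fixed and move $\alpha=(\alpha_j)$ randomly in the product of simplices. Call $j$ *active* if $\alpha_j$ is not a vertex.

Suppose there are $r\ge1$ active indices. For each of them choose two positive weights. A vector $d\in\mathbb R^r$ defines a move that adds $d_j/\sqrt2$ to the first chosen weight and subtracts it from the second. The move has Euclidean length $|d|$. It changes the $j$th convex combination by $d_jg_j$, where $|g_j|^2\le2R^2$. Consider the subspace
$$V:=\Big\{d\in\mathbb R^r\ \Big|\ \sum_jd_jg_j\,\mathbf e(-j\theta_s)=0\ \text{ for all }s\le\frac r{4n}\Big\}.$$
It is defined by at most $r/2$ real equations, so $\dim V\ge r/2$.

Take an orthonormal basis $(d^i)$ of $V$. Let $\lambda_i^\pm>0$ be the largest steps in the directions $\pm d^i$ that keep all weights nonnegative. Select $i$ with probability proportional to $1/(\lambda_i^+\lambda_i^-)$. Then take $d=\lambda_i^+d^i$ with probability $\lambda_i^-/(\lambda_i^++\lambda_i^-)$, and $d=-\lambda_i^-d^i$ otherwise.

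Given the past, $d$ has mean zero, and its covariance is a positive multiple $\tau$ of the orthogonal projection onto $V$. Hence, conditionally on the past,

$$\mathbb E\Big|\sum_jd_jg_j\,\mathbf e(-j\theta_s)\Big|^2\le\tau\sum_j|g_j|^2\le2R^2\tau r\le4R^2\,\mathbb E|d|^2 \tag{12}$$

for every $s$. Each move annihilates a positive weight, and zero weights stay zero. After at most $nN$ moves we reach a vertex $\alpha^{\rm end}$, which defines $c$. The process is a martingale, so $\mathbb Ec=u$.

Fix $s$, and let $\alpha^{(s)}$ be the first state with fewer than $4ns$ active indices. By the definition of $V$, the moves leading to this state do not change the Fourier transform at $\theta_s$. The orthogonality of martingale increments and (12) now give
$$\mathbb E\,|\widehat{(c-u)}(\theta_s)|^2\le4R^2\,\mathbb E|\alpha^{\rm end}-\alpha^{(s)}|^2\le32\,nR^2s,$$
because only active indices move and each simplex has diameter $\sqrt2$. Inserting this into (11) and using (10) completes the proof. ■

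**THEOREM 2.1** *Under (H1) and (H2), one has $D_{N,p}\le K\gamma_N$ for all $N\in\mathbb N$ and $p=1,2$.*

*Proof.* Let $x\in S_N(\operatorname{co}C)$ have initial part $u$. By Lemma 2.2 there are $c_j\in C(t_j)$ with $\mathcal E(c-u)\le K\gamma_N$. Construct $z\in S_N(C)$ with initial part $c$ by taking for $\dot z_j$ a point of $F(z_j,(m*z)_j,t_j)$ nearest to $\dot x_j$. Then (H1) gives (9), and Lemma 2.1 applies. ■

## 3. Tools of Fourier analysis and convex geometry

We first express the decay of $\gamma_N$ in terms of $\widehat\mu(\omega):=\int\mathbf e(-\omega s)\,d\mu(s)$. The following is the integral form of the definition used by Yu (2021) and Chow, Varjú and Yu (2024).

**DEFINITION 3.1** *The* **Fourier $\ell^1$-dimension** *of $\mu$ is*
$$\kappa(\mu):=\sup\Big\{\alpha\ge0\ \Big|\ \int_{-\Theta}^{\Theta}|\widehat\mu(\omega)|\,d\omega=O(\Theta^{1-\alpha})\ \text{ as }\Theta\to\infty\Big\}.$$

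**PROPOSITION 3.1** *One has*
$$\liminf_{N\to\infty}\frac{\log(1/\gamma_N)}{\log N}=\kappa(\mu).$$

*Proof.* Both sides lie in $[0,1]$. It suffices to show, for $0<\alpha<1$, that the estimate in Definition 3.1 is equivalent to $\gamma_N=O(N^{-\alpha})$.

Assume the former. The function $G(t):=\mu((t-h,t])$ satisfies $|\widehat G(\omega)|\le|\widehat\mu(\omega)|\min\{h,1/|\omega|\}$. Splitting the line at the points $\pm2^i/h$, $i\ge0$, gives $\int|\widehat G|=O(h^\alpha)$. Since $G$ is right-continuous, the inversion formula holds everywhere. Thus $m_l=G(lh)=\int\widehat G(\omega)\mathbf e(lh\omega)\,d\omega$, which means that
$$M_N(\theta)=h^{-1}\sum_{i\in\mathbb Z}\widehat G\big((\theta+i)/h\big)\quad\text{a.e.}$$
Hence $\gamma_N\le\int|\widehat G|=O(N^{-\alpha})$.

Conversely, put $\Phi_N(\omega):=M_N(\omega\Delta/N)$. These functions converge to $\widehat\mu$ locally uniformly. Each weight at level $N$ is the sum of two consecutive weights at level $2N$. With $\theta=h\omega/2$, this gives
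$$\Phi_N(\omega)-\Phi_{2N}(\omega)=\tfrac12\big(\mathbf e(-\theta)-1\big)\big(M_{2N}(\theta)-M_{2N}(\theta+\tfrac12)\big).$$
For $\Theta\le1/h$ it follows that $\int_{-\Theta}^\Theta|\Phi_N-\Phi_{2N}|\le2\pi\Theta\gamma_{2N}$.

Now take $\Theta=N/\Delta$, so that $\int_{-\Theta}^\Theta|\Phi_N|=2\Theta\gamma_N$. Telescoping over the levels $2^iN$ yields
$$\int_{-\Theta}^\Theta|\widehat\mu|\le2\pi\Theta\sum_{i\ge0}\gamma_{2^iN}.$$
If $\gamma_N=O(N^{-\alpha})$, the right-hand side is $O(\Theta^{1-\alpha})$. The estimate extends to all large $\Theta$ by monotonicity. ■

We need two classical facts; see Schneider (2014).

- If $A$ is a real matrix with rows $A_i\in\mathbb R^q$, the zonotope $\sum_i[-A_i,A_i]$ has volume $2^q\sum_Y|\det A_Y|$. Here $Y$ runs over the $q$-element sets of rows.
- If $Z\subset\mathbb R^q$ is an origin-symmetric convex body with polar $Z^\circ$, the *Blaschke–Santaló inequality* gives $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le(\operatorname{vol}\mathbb B)^2\le(2\pi e/q)^q$.

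The next proposition converts large values of the symbol into information about the $\ell^1$-norm.

**PROPOSITION 3.2** *Let $1\le q\le P$ be integers, $\theta\in\mathbb R$ and $\tau>0$. Suppose that $|M_N|\ge\tau$ at $q$ of the points $\theta+s/P$, $s=0,\dots,P-1$. Then there is a $q$-element set $E\subset\{-P,\dots,-1\}$ such that*
$$B_E:=\Big\{\zeta\in\mathbb R^E\ \Big|\ \sum_{i\in\mathbb Z}|(m*\zeta)_i|\le1\Big\}\quad\text{satisfies}\quad(\operatorname{vol}B_E)^{1/q}\le\frac{\pi e}{q\tau}.$$

*Proof.* Denote the given points by $\theta_1,\dots,\theta_q$. For $i\in\mathbb Z$ let $Q_i\in\mathbb C^q$ be the column with entries $\mathbf e(-i\theta_s)$. For a finite set $Y\subset\mathbb Z$ let $Q_Y$ be the matrix with columns $Q_i$, $i\in Y$.

Observe that $Q_{i+P}=\mathbf e(-P\theta)Q_i$. Hence the maximum of $|\det Q_Y|$ over *all* $q$-element subsets of $\mathbb Z$ is attained at some $E\subset\{-P,\dots,-1\}$. This maximum is positive, since $q$ consecutive columns give a nonzero Vandermonde determinant.

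Let $A:=(m_{i-j})$, with columns $j\in E$ and rows $i\in Y_0:=\{-P,\dots,N\}$. These rows include all nonzero ones, so
$$Q_{Y_0}A=\operatorname{diag}\big(M_N(\theta_1),\dots,M_N(\theta_q)\big)\,Q_E.$$
The Cauchy–Binet formula and the maximality of $E$ give
$$\tau^q|\det Q_E|\le\sum_Y|\det Q_Y|\,|\det A_Y|\le|\det Q_E|\sum_Y|\det A_Y|.$$
Therefore the zonotope $Z$ generated by the rows of $A$ has volume at least $(2\tau)^q$. Its support function is $\zeta\mapsto\sum_i|(m*\zeta)_i|$, so $B_E=Z^\circ$. The Blaschke–Santaló inequality completes the proof. ■

## 4. Lower bounds for delay-difference inclusions

We now show that, for every kernel satisfying (4), Theorem 2.1 can be improved by at most a squared logarithm.

**THEOREM 4.1** *Assume (4). There is $c_\mu>0$, depending only on $\mu$, such that the scalar system (6) satisfies*
$$D_{N,1}\ge c_\mu\frac{\gamma_N}{\log^2(2/\gamma_N)}\qquad\text{for all }N\ge2\Delta/\delta.$$

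*Proof.* We exhibit a cube of fractional initial parts that cannot be covered by small neighborhoods of binary ones.

*Step 1: reduction to initial parts.* For $\zeta\in\mathbb R^I$ put $|\zeta|_*:=\sum_{i=0}^{N-1}|(m*\zeta)_i|$, and let
$$\Lambda:=\max_{u\in[0,1]^I}\ \min_{c\in\{0,1\}^I}|c-u|_*.$$
If $x,z$ are the discrete trajectories of (6) with initial parts $u,c$, then
$$(m*(c-u))_i=\dot z_i-\dot x_i-\sum_{l\le i}m_l(z_{i-l}-x_{i-l}),\qquad 0\le i<N.$$
Thus $h|c-u|_*\le(1+\Delta)\|z-x\|_{1,1}$, and so

$$h\Lambda\le(1+\Delta)D_{N,1}. \tag{13}$$

*Step 2: localization.* Put $P:=\lfloor\delta/(2h)\rfloor$ and $\mu_0:=\mu([\Delta-\delta/2,\Delta])$. Then $1\le P\le N/2$ and $Ph\ge\delta/4$. Also $\mu_0>0$, because $\Delta\in\operatorname{supp}\mu$. We record three facts.

(a) If $\zeta$ is supported in $\{-P,\dots,-1\}$, then $m*\zeta$ is supported in $\{P,\dots,N-1\}$. Indeed, $m_l=0$ for $l<2P$.

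(b) For $c\in\{0,1\}^I$, let $c'$ be obtained by setting the entries with $j<P-N$ to zero. Then $(m*c)_i=(m*c')_i$ for $i\ge P$.

(c) The number of ones in $c'$ is at most $|c|_*/\mu_0$. Indeed, all weights are nonnegative, and for $P-N\le j\le-1$ the inequality $(P+1)h>\delta/2$ gives
$$\sum_{i=0}^{N-1}m_{i-j}\ge\sum_{l\ge N-P}m_l\ge\mu_0.$$

*Step 3: choice of frequencies.* Let $d(\tau)$ be the measure of $\{\theta\in[0,1]\mid|M_N(\theta)|\ge\tau\}$. Since $\int_0^1d(\tau)\,d\tau=\gamma_N$, we have $\int_{\gamma_N/2}^1d(\tau)\,d\tau\ge\gamma_N/2$. Hence there is $\tau\in[\gamma_N/2,1]$ for which $d:=d(\tau)$ satisfies

$$\tau d\ge\frac{\gamma_N}{2\log(2/\gamma_N)}. \tag{14}$$

In particular, $d\ge\gamma_N^2/4$.

The number of $s\in\{0,\dots,P-1\}$ with $|M_N(\theta+s/P)|\ge\tau$ has mean $Pd$ over $\theta\in[0,1]$. So Proposition 3.2 applies, for some $\theta$, with $q:=\lceil Pd\rceil$. Let $E$ and $B_E$ be as in that proposition, and put
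$$\lambda:=\log(eN/q)\ge1,\qquad\rho:=\frac{\mu_0}{2\lambda}\le\frac12.$$

*Step 4: counting.* We claim that

$$\Lambda\ge\frac{\rho q\tau}{2\pi e^3}. \tag{15}$$

This is clear if $\Lambda>\rho q$, so suppose that $\Lambda\le\rho q$. To each $u\in[0,\rho]^E$ assign some $c\in\{0,1\}^I$ with $|c-u|_*\le\Lambda$. Since $|u|_*\le\rho q$, we have $|c|_*\le2\rho q$. By (c), the vector $c'$ has at most $\nu:=q/\lambda$ ones. The number of such vectors is at most
$$\sum_{0\le i\le\nu}\binom Ni\le\Big(\frac{eN}\nu\Big)^\nu=\exp\Big(\frac q\lambda(\lambda+\log\lambda)\Big)\le e^{2q}.$$

Suppose that $u$ and $\widetilde u$ lead to the same $c'$. By (b),
$$\sum_{i=P}^{N-1}|(m*(u-\widetilde u))_i|\le2\Lambda.$$
By (a), this means that $u-\widetilde u\in2\Lambda B_E$. Consequently the cube $[0,\rho]^E$ is covered by at most $e^{2q}$ translates of $2\Lambda B_E$. Comparing volumes and taking $q$th roots gives
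$$\rho\le e^2\cdot2\Lambda\cdot\frac{\pi e}{q\tau},$$
which is (15).

*Step 5: conclusion.* We have $hq\ge\delta d/4$. Together with $d\ge\gamma_N^2/4$, this gives
$$\lambda\le\log\frac{4e\Delta}{\delta d}\le\log\frac{4e\Delta}\delta+2\log\frac2{\gamma_N}\le K_\mu\log\frac2{\gamma_N},$$
where $K_\mu$ depends only on $\Delta/\delta$. From (15) and (14) we obtain
$$h\Lambda\ge\frac{\mu_0\delta}{16\pi e^3}\cdot\frac{\tau d}\lambda\ge\frac{\mu_0\delta}{32\pi e^3K_\mu}\cdot\frac{\gamma_N}{\log^2(2/\gamma_N)}.$$
The theorem now follows from (13). ■

**COROLLARY 4.1** *Assume (4), and let $p\in\{1,2\}$.*

*(i) The distances $D_{N,p}$ tend to zero for all data satisfying (H1) and (H2) if and only if $\mu$ has no atoms.*

*(ii) For all such data, $D_{N,p}=O(N^{-\alpha})$ whenever $\alpha<\kappa(\mu)$. For the system (6),*
$$\liminf_{N\to\infty}\frac{\log(1/D_{N,p})}{\log N}=\kappa(\mu).$$

*Proof.* By (8), $\gamma_N\to0$ if and only if $\max_lm_l\to0$, which holds exactly when $\mu$ has no atoms. Also $\log(2/\gamma_N)\le\log(2N)$. Both assertions now follow from Theorems 2.1 and 4.1 and Proposition 3.1. ■

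**EXAMPLE 4.1** (kernels with densities). Let $\mu$ have density $\alpha(s-1)^{\alpha-1}$ on $(1,2]$, where $0<\alpha<1$. The classical asymptotics $|\widehat\mu(\omega)|\sim\Gamma(\alpha+1)(2\pi|\omega|)^{-\alpha}$ gives $\kappa(\mu)=\alpha$. Thus every exponent in $(0,1)$ occurs.

For the uniform measure on $[1,2]$ and even $N$, the symbol is a normalized Dirichlet kernel, so $\gamma_N$ has order $(\log N)/N$. For (6), sum-up rounding keeps all partial sums of $c-u$ in $[-\frac12,\frac12]$. Hence $|(m*(c-u))_i|\le2/N$, and $D_{N,p}=O(1/N)$ by Lemma 2.1. So *one* logarithm in Theorem 4.1 is unavoidable. We do not know whether the second is.

**EXAMPLE 4.2** (the Cantor kernel). Let $\mu$ be the middle-third Cantor measure on $[1,2]$, and let $N=2\cdot3^r$ with $r\ge1$. Then
$$|M_N(\theta)|=\prod_{i=0}^{r-1}|\cos(2\pi3^i\theta)|,\qquad\beta_N=2^{-r}.$$
Take $3\theta$ modulo one as the new variable in the integral defining $\gamma_N$. This leaves the product with $r-1$ factors, multiplied by
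$$\frac13\sum_{j=0}^2\Big|\cos\frac{2\pi(\theta+j)}3\Big|.$$
The three cosines add up to zero, so the sum of their moduli is twice the largest modulus. The latter lies in $[\sqrt3/2,1]$. By induction,
$$3^{-r/2}\le\gamma_N\le(2/3)^r.$$
The product formula $|\widehat\mu(\omega)|=\prod_{i\ge1}|\cos(2\pi3^{-i}\omega)|$ also gives $\int_0^{3^r}|\widehat\mu|\le3^r\gamma_N\le2^r$. Therefore
$$0.369<1-\frac{\log2}{\log3}\le\kappa(\mu)\le\frac12.$$
This calculation is the first step of the method of Chow, Varjú and Yu (2024).

Neither of the usual rounding procedures attains this exponent. Independent rounding of $u\equiv\frac12$ gives a root mean square value of $\mathcal E(c-u)$ of order $\beta_N^{1/2}$, that is, $N^{-0.315\ldots}$. Sum-up rounding of $u\equiv\frac13$ gives a sequence of period three. For $0\le i<N/2$, the value $(m*c)_i$ is then the mean of two of its entries, so $|(m*(c-u))_i|\ge\frac16$. By Step 1 of the proof of Theorem 4.1, the resulting $W^{1,1}$-error does not tend to zero.

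## 5. Optimal values and optimality conditions

We return to problem $(P)$. Let $\varphi$ and $f(\cdot,\cdot,\cdot,t)$ be continuous. The discrete problem $(P_N)$ is to minimize
$$J_N[x]:=\varphi(x_k)+h\sum_{j=0}^{k-1}f\big(x_j,(m*x)_j,\dot x_j,t_j\big)$$
over $S_N(C)$. Its *convexification gap* is
$$G_N:=\min_{S_N(C)}J_N-\min_{S_N(\operatorname{co}C)}J_N\ge0.$$
We consider two classes of data.

**(H3)** The functions $\varphi$ and $f(\cdot,\cdot,\cdot,t)$ are Lipschitz continuous with constant $L$.

**(H4)** One has $F(x,y,t)=\{g(x,y,w,t)\mid w\in U\}$. Put $\ell(x,y,w,t):=f(x,y,g(x,y,w,t),t)$. There is a ball $X$, containing all entries of all trajectories in $S_N(\operatorname{co}C)$, with the following property. The derivatives of $\varphi$ on $X$, and of $g(\cdot,\cdot,w,t)$ and $\ell(\cdot,\cdot,w,t)$ on $X\times X$, exist, are bounded by $L$, and are Lipschitz continuous with constant $L$.

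Under (H4), let $x\in S_N(\operatorname{co}C)$ be generated by controls $w_j\in U$. Put
$$H_j(x,y):=\langle p_{j+1},g(x,y,w_j,t_j)\rangle-\ell(x,y,w_j,t_j),$$
and evaluate the gradients of $H_j$ at $(x_j,(m*x)_j)$. Define the adjoint sequence backwards by

$$p_k=-\nabla\varphi(x_k),\qquad p_j=p_{j+1}+h\nabla_xH_j+h\sum_{i=j+1}^{k-1}m_{i-j}\nabla_yH_i\quad(0\le j<k), \tag{16}$$

and set
$$\chi_j:=-\sum_{i=0}^{k-1}m_{i-j}\nabla_yH_i,\qquad j\in I.$$
The vectors $\chi_j$ play the role of $\dot q(t)$ in the minimum condition (57) of Mordukhovich and Wang (2003).

**LEMMA 5.1** *Assume (H1), (H2) and (H4). Let $x,z\in S_N(\operatorname{co}C)$ be generated by the same controls and have initial parts $u,c$. With $\chi_j$ computed along $x$, one has*
$$\Big|J_N[z]-J_N[x]-h\sum_{j\in I}\langle\chi_j,c_j-u_j\rangle\Big|\le K\mathcal E(c-u)^2.$$

*Proof.* From (16) we get $\max_{i\ge j}|p_i|\le(1+2Lh)\max_{i>j}|p_i|+2Lh$, so $|p_j|\le K$. With $\zeta:=z-x$, the dynamics gives
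$$J_N[z]-J_N[x]=\varphi(z_k)-\varphi(x_k)+\sum_{j=0}^{k-1}\langle p_{j+1},\zeta_{j+1}-\zeta_j\rangle-h\sum_{j=0}^{k-1}\big[H_j(z_j,(m*z)_j)-H_j(x_j,(m*x)_j)\big].$$
Sum by parts, using $\zeta_0=0$, and expand $\varphi$ and $H_j$ to first order. By (16), the terms linear in $\zeta_1,\dots,\zeta_k$ cancel. The remaining linear term is $h\sum_{j\in I}\langle\chi_j,\zeta_j\rangle$. The modulus of the remainder is at most
$$K\Big(|\zeta_k|^2+h\sum_{j=0}^{k-1}\big(|\zeta_j|^2+|(m*\zeta)_j|^2\big)\Big).$$
Since the controls agree, (9) holds, and Lemma 2.1 completes the proof. ■

**THEOREM 5.1** *Assume (4), (H1) and (H2).*

*(i) Under (H3) one has $G_N\le K\gamma_N$. Under (H4) one has $G_N\le K\gamma_N^2$.*

*(ii) For each $N\ge2\Delta/\delta$ there is a continuous function $\psi_N\colon[a,b]\to[0,e^T]$ such that the system (6), with $\varphi=0$ and $f=|v-\psi_N(t)|^p$, satisfies*
$$G_N\ge T^{1-p}\Big(\frac{c_\mu\gamma_N}{2\log^2(2/\gamma_N)}\Big)^p,\qquad p=1,2.$$
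*These data satisfy (H3) for $p=1$ and (H4) for $p=2$, with constants independent of $N$.*

*Proof.* (i) Let $x$ minimize $J_N$ over $S_N(\operatorname{co}C)$, and let $u$ be its initial part. Under (H3), take $z$ from the proof of Theorem 2.1. Lemma 2.1 then gives $J_N[z]-J_N[x]\le K\gamma_N$.

Under (H4), take the random sequence $c$ from Lemma 2.2, and generate $z$ from it by the controls of $x$. The linear term in Lemma 5.1 has mean zero. Hence $\mathbb EJ_N[z]-J_N[x]\le K\gamma_N^2$, and some realization satisfies the same bound.

(ii) By induction, all states and velocities of the convexified discrete system (6) lie in $[0,e^T]$. This gives the assertion about (H3) and (H4). Let $x$ attain the maximum defining $D_{N,1}$, and choose $\psi_N$ with $\psi_N(t_j)=\dot x_j$ for $0\le j<k$. The convexified minimum is then zero. Every $z\in S_N(C)$ satisfies
$$D_{N,1}\le\|z-x\|_{1,1}\le2h\sum_{j=0}^{k-1}|\dot z_j-\dot x_j|.$$
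Theorem 4.1 and Hölder's inequality give the result. ■

The target $\psi_N$ depends on the mesh, so Theorem 5.1(ii) is a worst-case statement over each class of data. Theorem 4.1, in contrast, concerns one fixed system.

The minimum condition on the initial interval is governed by $\beta_N$ instead of $\gamma_N$. The next result is in the spirit of the approximate maximum principle; see Mordukhovich (2006).

**THEOREM 5.2** *Assume (4), (H1), (H2) and (H4). Let $\bar x$ be optimal for $(P_N)$, and compute $\chi_j$ along $\bar x$ with any controls generating it. Then*

$$\langle\chi_j,\bar x_j\rangle-\min_{c\in C(t_j)}\langle\chi_j,c\rangle\le K\beta_N,\qquad j\in I. \tag{17}$$

*For each $N\ge\Delta/\delta$ there are scalar data satisfying these hypotheses, with constants independent of $N$, and an optimal solution for which the left-hand side equals $\beta_N$ at every $t_j\in[a-\delta,a)$.*

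*Proof.* Replace the single entry $\bar x_j$ by $c\in C(t_j)$, keeping the controls. For this change $\mathcal E^2\le4R^2h\beta_N$. Optimality and Lemma 5.1 give $0\le h\langle\chi_j,c-\bar x_j\rangle+Kh\beta_N$, which is (17).

For the second assertion take $g=0$, $\xi=0$, $\varphi=0$ and $f=y^2-\beta_Ny$. Let $C(t)=\{0,1\}$ on $[a-\delta,a)$, and $C(t)=\{0\}$ before that. If an admissible initial part $c$ has $\nu$ ones, then $m*c$ is supported in $\{0,\dots,N-1\}$. Since the weights are nonnegative,
$$\sum_i(m*c)_i=\nu,\qquad\sum_i(m*c)_i^2\ge\nu\beta_N.$$
Thus $J_N\ge0$, and $\bar x=0$ is optimal. Along this solution $\nabla_yH_i=\beta_N$, so $\chi_j=-\beta_N$ whenever $t_j\in[a-\delta,a)$. ■

For the Cantor kernel and $N=2\cdot3^r$, the three worst-case errors have different exponential orders. The gap for Lipschitzian costs is at least a constant times $3^{-r/2}/r^2$. The error in the minimum condition has order $2^{-r}$. The gap for smooth data is $O((4/9)^r)$.

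For a point delay, $\gamma_N=\beta_N=1$, and none of these errors tends to zero. The last example, which is independent of the preceding results, shows that in this case oscillations of the initial function can obstruct convergence even when $C$ is convex.

**EXAMPLE 5.1** Consider the problem of Mordukhovich and Wang (2003) with $[a,b]=[0,1]$, the point delay $\Delta=1$, $\varphi=0$, and
$$F(x,y,t)=\{(w,\ x_1^2+x_1w,\ w^2)\mid|w|\le1\},\qquad f=5\big((y_1-v_1)^2-v_3\big).$$
Subscripts now denote coordinates in $\mathbb R^3$. Let $C=[-1,1]\times\{0\}\times\{0\}$, and impose the endpoint constraints $x(0)=0$ and $x_2(1)\le0$. Their hypotheses (H1)–(H5) hold. So does (H6), provided that "linear in $y$" has its usual affine meaning: $C$ and $f$ are convex, and $F$ is independent of $y$.

Every relaxed trajectory with $x(0)=0$ satisfies
$$x_2(1)=\int_0^1x_1^2\,dt+\tfrac12x_1(1)^2,$$
so feasibility forces $x_1=0$ on $[0,1]$. On $F$ the integrand equals $5(y_1^2-2y_1v_1)$. This is affine in $v$, and hence it is also the relaxed integrand on $\operatorname{co}F$. All feasible relaxed costs are therefore nonnegative. Thus $\bar x=0$ is optimal, and the problem is stable with respect to relaxation.

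Now consider their penalized discrete problems (12)–(16), with any radius $\varepsilon>0$, any endpoint tolerances $\eta_N\ge0$, and $N\ge2$. Put $r:=\min\{1,\varepsilon/3\}$ and choose
$$x(0)=0,\qquad x_1(t_{j-N})=w_j=(-1)^jr\quad(0\le j<N),$$
with $w_N=0$ on the additional last step used there. For $0\le j\le N$, the value $x_1(t_j)$ is $rh$ if $j$ is odd and zero if $j$ is even. Each odd step $j<N$ changes $x_2$ by $-r^2h^2(1-h)$, and the last step adds at most $r^2h^3$. All states have norm at most $3r$. So this trajectory is feasible.

Its running cost is $-5r^2$, and its quadratic penalties total at most $4r^2$. The discrete minimum is therefore at most $-r^2$. Since $f\ge-5v_1^2$ on $F$, every discrete minimizer $\bar x_N$ satisfies
$$\int_0^1|\dot{\bar x}_N(t)|^2dt\ge r^2/5-h.$$
Hence the discrete minimizers do not converge to $\bar x$ in $W^{1,2}$, contrary to Theorem 2.2 of that paper. The step of its proof that fails is the weak lower semicontinuity of the relaxed cost, since convexification in $v$ alone need not give an integrand convex in $(y,v)$. The example concerns only that convergence theorem, not the necessary conditions stated there.
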